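# Limit Laws for Quantile Smoothing Splines

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rates of convergence for quantile smoothing splines have been studied extensively, but the distribution of the fit at a point has remained unknown for both the $L_1$ and the $L_\infty$ roughness penalty. We determine its limit for the minimizers of

$$\sum \rho_\tau(y_i-g(x_i))+\lambda_n\int_0^1\Phi(g^{(k)}),$$

for every order $k\ge2$ and every coercive, lower semicontinuous convex $\Phi$. This includes the $L_1$ penalty and, in the form of a bound on $|g^{(k)}|$, the $L_\infty$ penalty. We assume i.i.d. data with a continuous design density and a continuous positive density near the quantile curve $g_0$, and that $g_0^{(k)}$ is continuous with values interior to $\{\Phi<\infty\}$. If $\lambda_n\sim\lambda n^{1/(2k+1)}$, the error at an interior point, multiplied by $n^{k/(2k+1)}$, converges in law to the value at zero of a stationary process determined by white noise. The limit has mean zero and no atoms, and it is not Gaussian for either penalty. Subsampling then gives asymptotically exact pointwise confidence intervals without undersmoothing or bias correction. For the $L_1$ penalty we also find the limits for smaller and larger $\lambda_n$ in the range $1\le\lambda_n=o(n)$, the latter at points where $g_0^{(k)}\ne0$. At such points all $\lambda_n$ with $n^{1/(2k+1)}\ll\lambda_n\ll n$ give the optimal rate and the same limit.

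*Some Key Words:* Nonparametric Regression, Quantiles, Total Variation Penalty, Limit Distribution, Monotone Operators, Subsampling.

## 1. INTRODUCTION

Koenker and Ng (1992) proposed estimating a conditional quantile function by minimizing $\sum\rho_\tau(y_i-g(x_i))$ plus a multiple of the $L_1$ or $L_\infty$ norm of $g''$, where $\rho_\tau(u)=(\tau-I(u<0))u$. The $L_1$ version, in the total variation form of Koenker, Ng and Portnoy (1994), has become a standard tool. Its least squares counterpart is the locally adaptive regression spline of Mammen and van de Geer (1997), a close relative of trend filtering (Tibshirani, 2014). Portnoy (1997) obtained local and uniform rates, together with distribution theory for quantile B-splines, and Madrid Padilla and Chatterjee (2022) obtained global risk bounds for quantile trend filtering. Schmidt-Hieber and Zamolodtchikov (2024) found local rates for least squares under a Lipschitz bound.

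Limit laws are available in three neighboring problems. With a quadratic penalty the fit is asymptotically normal; see e.g. Yoshida (2013). Under convexity constraints there is the theory of Groeneboom, Jongbloed and Wellner (2001a,b), which Balabdaoui and Wellner (2007) extended to $k$-monotone densities subject to a conjecture on spline interpolation. When the total variation of $g$ itself is penalized, the fit has a minmax formula (Chatterjee, 2026; Ghoshal and Chatterjee, 2026), and least squares limit laws appear in Mammen and van de Geer (1997) and in the recent preprints arXiv:2612.47023 and arXiv:2612.50448. To our knowledge no limit law is known for an $L_1$ or $L_\infty$ penalty on a second or higher derivative, and practical inference has relied on normal approximations, as in Koenker (2011). The difficulty is that the knots are random and lie about one bandwidth apart, so the fit cannot be linearized.

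This leaves a basic question: "How is $\hat g(x_0)-g_0(x_0)$ distributed?" We answer it at interior points, under the smoothness and density conditions of Section 2, by one argument for all coercive convex penalties. As in Groeneboom, Jongbloed and Wellner, we prove that the rescaled optimality conditions are tight and that their limit determines the fit. Both steps use energy inequalities iterated over scales, a device borrowed from elliptic regularity theory (Giaquinta, 1983). The knots never have to be located.

### 1.1. The Roughness Penalty

Fix $k\ge2$ and $0<\tau<1$. Let $\mathcal G$ be the set of continuous functions on $[0,1]$ whose $k$th derivative is a finite signed measure. Let $\Phi:\mathbf R\to[0,\infty]$ be convex and lower semicontinuous, finite on some open interval, with $\Phi(a)\to\infty$ as $|a|\to\infty$. Put $w_\pm=\lim_{a\to\pm\infty}\Phi(a)/a$, so that $w_-<0<w_+$. For a measure $\mu$ with density $\mu'$ and singular part $\mu_s^+-\mu_s^-$, set

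$$\int_S\Phi(\mu)=\int_S\Phi(\mu')\,dx+w_+\mu_s^+(S)+|w_-|\,\mu_s^-(S).$$

The estimator $\hat g$ is any measurable choice of minimizer over $\mathcal G$ of

$$\sum_{i=1}^n\rho_\tau(y_i-g(x_i))+\lambda_n\int_0^1\Phi(g^{(k)}).\tag{1.1}$$

The $L_1$ penalty is $\Phi(a)=|a|$. The $L_\infty$ penalty, indexed by its bound $\Delta$, is $\Phi=0$ on $[-\Delta,\Delta]$ and $\Phi=\infty$ elsewhere. Other examples are $|a|^p$ and

$$\Phi_+(a)=a\quad(a\ge0),\qquad \Phi_+(a)=\infty\quad(a<0),$$

which for $k=2$ is the $L_1$ penalty with a convexity constraint.

**Definition.** For a continuous function $W$ and a locally finite signed measure $\mu$, write $W\in\partial\Phi(\mu)$ if

$$(W-w)(\mu-a\,dt)\ \text{ is a nonnegative measure whenever } w\in\partial\Phi(a).\tag{1.2}$$

This formulation follows Minty (1962). Apply it to a countable dense subset of the graph of $\partial\Phi$, which is maximal monotone. We find that $W(t)\in\partial\Phi(\mu'(t))$ for almost every $t$, hence $w_-\le W\le w_+$ everywhere, and that $W=w_\pm$ almost everywhere with respect to $\mu_s^\pm$. Consequently

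$$W_1\in\partial\Phi(\mu_1),\ W_2\in\partial\Phi(\mu_2)\quad\Longrightarrow\quad (W_1-W_2)(\mu_1-\mu_2)\ge0.\tag{1.3}$$

**Theorem 1.1.** There are scores $\hat\psi_i\in\partial\rho_\tau(y_i-\hat g(x_i))$ and a function $W\in\partial(\lambda_n\Phi)(\hat g^{(k)})$ such that $\sum\hat\psi_iv(x_i)=\int Wv^{(k)}$ for all $v\in\mathcal G$.

**Proof.** The infimum of the penalty over all $g$ with prescribed values at the design points is a convex function of those values. The fidelity term is convex and finite. The sum rule for subdifferentials (Rockafellar, 1970, Theorem 23.8) therefore gives scores with

$$\lambda_n\int\Phi(g^{(k)})-\lambda_n\int\Phi(\hat g^{(k)})\ \ge\ \sum\hat\psi_i\,(g-\hat g)(x_i),\qquad g\in\mathcal G.$$

The scores must annihilate polynomials of degree less than $k$. Taylor's formula then gives the stated identity with $W(x)=\sum\hat\psi_i(x_i-x)_+^{k-1}/(k-1)!$.

Let $w\in\lambda_n\partial\Phi(a)$, and take $g^{(k)}$ equal to $a\,dx$ on a Borel set $S$ and to $\hat g^{(k)}$ elsewhere. Then

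$$\int_SW(\hat g^{(k)}-a\,dx)\ge\lambda_n\Big(\int_S\Phi(\hat g^{(k)})-\Phi(a)|S|\Big)\ge\int_Sw(\hat g^{(k)}-a\,dx),$$

which is (1.2). □

### 1.2. The Limiting Equations

Let $b,\sigma>0$, let $c$ be interior to $\{\Phi<\infty\}$, and let $B$ be a continuous function on $\mathbf R$. The local limit of Theorem 1.1 will be

$$bU+(-1)^kW^{(k)}=\sigma B',\qquad W\in\partial\Phi\big(c\,dt+U^{(k)}\big),\tag{1.4}$$

with derivatives taken in the sense of distributions.

**Definition.** A *tempered solution* with parameters $(\Phi,c,b,\sigma)$ is a pair of continuous functions $(U,W)$ on $\mathbf R$ such that $U^{(k)}$ is a locally finite measure, (1.4) holds, and

$$\int\frac{U(t)^2+|W(t)|}{1+t^2}\,dt<\infty .$$

For $\Phi(a)=\lambda|a|$ and $k=2$, the twice integrated residual $W$ stays in $[-\lambda,\lambda]$, and the curve $ct^2/2+U(t)$ bends only where $W$ touches the boundary. For the $L_\infty$ penalty, $c+U^{(k)}=\Delta\,\mathrm{sgn}\,W$ wherever $W\neq0$.

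**Theorem 1.2.** Let $(U_1,W_1)$ and $(U_2,W_2)$ be tempered solutions, with the same parameters, for paths satisfying $\sigma(B_1-B_2)'=\chi\in L_2(\mathbf R)$. Then $d=U_1-U_2$ belongs to $L_2(\mathbf R)$ and

$$b\int d^2\le\int\chi d .$$

In particular, each path $B$ admits at most one $U$.

**Proof.** Put $H=W_1-W_2$, so that $(-1)^kH^{(k)}=\chi-bd$. Let $F(R)=\int_{-R}^Rd^2$, which is $O(R^2)$. Take a smooth $\zeta$ with $0\le\zeta\le1$, equal to one on $[-R,R]$, supported in $[-2R,2R]$, and with $|\zeta^{(j)}|\le CR^{-j}$. By (1.3) and integration by parts,

$$0\le\int\zeta H\,d^{(k)}=\int\zeta(\chi-bd)d+E_R,\qquad |E_R|\le CF(2R)^{1/2}\sum_{j<k}R^{j-k}\|H^{(j)}\|_2 ,$$

with norms taken on $[-2R,2R]$. For every $\theta>0$, the usual interpolation inequality, rescaled to this interval, gives

$$\sum_{j<k}R^{j-k}\|H^{(j)}\|_2\le\theta\|H^{(k)}\|_2+C_\theta R^{-k-1/2}\|H\|_1 .$$

The last term tends to zero, since $\|H\|_1=O(R^2)$ and $k\ge2$. Hence, for every $\theta>0$,

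$$|E_R|\le\theta\Big(F(2R)+\int\chi^2\Big)+o(1).$$

It follows that $F(R)\le F(2R)/8+C$ for $R\ge1$. Iterating, and using $F(R)=O(R^2)$, we see that $F$ is bounded. Then $E_R\to0$, because $\theta$ is arbitrary, and the inequality follows on letting $R\to\infty$. □

### 1.3. Extensions

The proofs use little about the loss, and Theorem 2.3 gives the same limits for least squares. It covers locally adaptive regression splines of every order $k\ge2$ with unrestricted knots, and hence piecewise linear trend filtering.

Our asymptotics are for a fixed $g_0$ and a fixed interior point. For $1<p\le\infty$ we index the $L_p$ fits by the multiplier of $\int|g^{(k)}|^p$, or by $\Delta$, whereas Koenker and Ng's criterion uses a multiplier of the norm. We do not determine the asymptotic correspondence between these indices. Data-dependent $\lambda_n$ are allowed under the conditions stated below, but we do not verify those conditions for any particular selection rule.

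## 2. ASYMPTOTICS

Let the pairs $(X_i,Y_i)$ be independent and identically distributed, and let $X$ have a continuous density $f$ on $[0,1]$. Write $\varepsilon=Y-g_0(X)$, where $P(\varepsilon\le0\mid X)=\tau$. We assume that for some $\delta>0$ the law of $(X,\varepsilon)$ has a continuous positive density $p$ on the strip $[0,1]\times[-\delta,\delta]$. No moments are required. We also assume that $g_0\in C^k[0,1]$ and that all values of $g_0^{(k)}$ are interior to $\{\Phi<\infty\}$. The last condition is automatic for the $L_1$ penalty, and means $\sup|g_0^{(k)}|<\Delta$ for the $L_\infty$ penalty.

Fix $x_0\in(0,1)$ and put

$$b=p(x_0,0),\qquad\sigma^2=\tau(1-\tau)f(x_0),\qquad c=g_0^{(k)}(x_0).$$

From now on $B$ is a two-sided standard Brownian motion, and derivatives of order $k-1$ are taken from the right.

**Theorem 2.1.** Under these conditions, suppose that $n^{-1/(2k+1)}\lambda_n\to\lambda\in(0,\infty)$ in probability. Almost surely, (1.4) has a tempered solution with parameters $(\lambda\Phi,c,b,\sigma)$. The process $U$ is a measurable function of $B$ and is stationary. Jointly for $j=0,\dots,k-1$,

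$$n^{(k-j)/(2k+1)}\big(\hat g^{(j)}(x_0)-g_0^{(j)}(x_0)\big)\ \Rightarrow\ U^{(j)}(0).$$

At finitely many distinct interior points the convergence is joint and the limits are independent.

Every parameter set of Section 1.2 arises from some model, so $U$ is defined for all of them. Let $\xi_k^0$ be $U(0)$ for the parameters $(|\cdot|,0,1,1)$, and let $\xi_k^+$ be $U(0)$ for $(\Phi_+,1,1,1)$. These two laws depend only on $k$.

**Theorem 2.2.** Let $\Phi(a)=|a|$, and assume the conditions of the first paragraph of this section.

(i) If $\lambda_n$ is nonrandom and $1\le\lambda_n=o(n^{1/(2k+1)})$, then

$$(n^{k-1}\lambda_n)^{1/(2k-1)}\big(\hat g(x_0)-g_0(x_0)\big)\ \Rightarrow\ b^{-1}\sigma^{2k/(2k-1)}\,\xi_k^0 .$$

(ii) If $c\ne0$, and $n^{-1/(2k+1)}\lambda_n\to\infty$ and $\lambda_n/n\to0$ in probability, then

$$n^{k/(2k+1)}\big(\hat g(x_0)-g_0(x_0)\big)\ \Rightarrow\ \mathrm{sgn}(c)\,|c|^{1/(2k+1)}(\sigma/b)^{2k/(2k+1)}\,\xi_k^+ .$$

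Thus, for the ordinary $L_1$ spline at a point of nonzero curvature, any rule producing $n^{1/5}\ll\lambda_n\ll n$ gives the rate $n^{-2/5}$ and the same limit. In that case (1.4) reduces to the conditions defining the "invelope" of Groeneboom, Jongbloed and Wellner (2001a). Mammen and van de Geer (1997) found the analogous connection with monotone regression for $k=1$.

**Proof of Theorems 2.1 and 2.2.** We call the settings of Theorem 2.1, Theorem 2.2(i) and Theorem 2.2(ii) *critical*, *undersmoothed* and *oversmoothed*. In the last we may assume $c>0$, replacing $(Y,\tau)$ by $(-Y,1-\tau)$ if necessary. The letters $C$ and $\kappa$ denote large and small positive constants that depend neither on $n$ nor on location. Inequalities are asserted on events whose probability tends to one.

*Step 1. Rescaling.* Let $h=(\lambda_n^2/n)^{1/(2k-1)}$ in the undersmoothed case and $h=n^{-1/(2k+1)}$ otherwise. Put $r=(nh)^{-1/2}$ and $T=1/h$. In all cases $T\to\infty$, $T\le n^{1/3}$ and $r\le n^{-1/3}$. Define $t_i=(X_i-x_0)/h$ and

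$$u(t)=r^{-1}(\hat g-g_0)(x_0+ht),\qquad c_n(t)=r^{-1}h^kg_0^{(k)}(x_0+ht),\qquad\Phi_n(a)=\lambda_nh\,\Phi(rh^{-k}a).$$

The penalty becomes $\int\Phi_n(c_n\,dt+u^{(k)})$, and $c_n$ is uniformly bounded. The three cases are as follows.

- Critical: $\Phi_n=\lambda_nh\Phi$ with $\lambda_nh\to\lambda$, and $c_n\to c$ locally uniformly. Put $\Lambda=1$.
- Undersmoothed: $\Phi_n=|\cdot|$, and $c_n\to0$ uniformly. Put $\Lambda=1$.
- Oversmoothed: $\Phi_n=\Lambda|\cdot|$ with $\Lambda=\lambda_nh\to\infty$, and $c_n\to c$ locally uniformly. Here $r^2\Lambda=\Lambda T^{-2k}=\lambda_n/n\to0$.

Let $\psi_i=\tau-I(\varepsilon_i<0)$. Let $B_n$ be the step function with $B_n(0)=0$ and jumps $r\psi_i$ at the $t_i$. The $\psi_i$ are centered and independent of the design, so Donsker's theorem gives $B_n\Rightarrow\sigma B$ locally uniformly.

Write $D_i(s)$ for any element of $\psi_i-\partial\rho_\tau(\varepsilon_i-rs)$. It is nondecreasing in $s$, and $sD_i(s)\ge0$. After rescaling, Theorem 1.1 supplies $W\in\partial\Phi_n(c_n\,dt+u^{(k)})$ with

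$$\int Wv^{(k)}+r\sum_iv(t_i)D_i(u(t_i))=\int v\,dB_n\tag{2.1}$$

for every $v$ in the rescaled class $\mathcal G$.

*Step 2. Inequalities on one cell.* Divide the rescaled domain into cells $J=[j,j+1)$, allowing the two end cells to have lengths between one and two. For a function $v$ put

$$\alpha_J=\int_J|v|,\qquad V_J=|v^{(k)}|(J),\qquad M_J=1+\alpha_J^2+V_J .$$

Let $Z_J$ be one plus the oscillation of $B_n$ on $J$. Doob's and Hoeffding's inequalities, applied given the design, and the moments of the binomial cell counts show that $EZ_J^q\le C_q$ for every $q$.

On an interval $S$ of length $\ell$, Taylor's formula and the equivalence of norms on polynomials give

$$\ell^j\operatorname*{ess\,sup}_S|v^{(j)}|\le C\Big(\ell^{-1}\int_S|v|+\ell^{k-1}|v^{(k)}|(S)\Big),\qquad j<k.\tag{2.2}$$

Summing the case $j=1$ over a partition of $J$, and using $k\ge2$, we obtain

$$\int_J|v'|\le C(\alpha_J/\ell+\ell V_J),\qquad 0<\ell\le1.\tag{2.3}$$

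The choice $\ell=M_J^{-1/4}$ shows that $\sup_J|v|+\int_J|v'|\le CM_J^{3/4}$. If $\zeta$ and $\zeta'$ are bounded by a fixed constant, integration by parts therefore gives, for any $\theta>0$,

$$\Big|\int_J\zeta v\,dB_n\Big|\le CZ_JM_J^{3/4}\le\theta M_J+C_\theta Z_J^4 .\tag{2.4}$$

Next divide each cell into $\lceil r^{-1/2}\rceil$ equal pieces $I$. For $|s|\le\delta/r$, the sum $\sum_{t_i\in I}|D_i(s)|$ counts, to within one, the points $(X_i,\varepsilon_i)$ with $t_i\in I$ and $\varepsilon_i$ between $0$ and $rs$. The mean of this count is $\nu=b_I(s)|s||I|/r$, where $b_I(s)$ is the average of $p$ over the corresponding rectangle.

Apply Bernstein's inequality where $\nu$ is an integer and at the extreme values of $s$, and use monotonicity in between. All these counts are then simultaneously within $C(\sqrt{\nu\log n}+\log n)$ of their means. Since $r\log n/|I|\to0$, we have, uniformly in $I$ and $|s|\le\delta/r$,

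$$\Big|r\sum_{t_i\in I}D_i(s)-b_I(s)\,s|I|\Big|\le o(1)\,(1+|s|)|I| .\tag{2.5}$$

Put $Q_J(v)=r\sum_{t_i\in J}v(t_i)D_i(v(t_i))$, a sum of nonnegative terms. We claim that

$$M_J\le C\big(1+V_J+Q_J(v)\big)\qquad\text{whenever }\sup_J|v|\le\delta/r .\tag{2.6}$$

Let $m_I=\inf_I|v|$. If $m_I>0$ then $v$ has one sign on $I$, so (2.5) gives $Q_J(v)\ge\kappa\sum_I|I|m_I^2-C$. By (2.3), with $\ell$ a large constant multiple of $|I|$,

$$\alpha_J\le\sum_I|I|m_I+|I|\int_J|v'|\le\sum_I|I|m_I+\tfrac12\alpha_J+CrV_J .$$

Multiply by $\alpha_J$, and use $r\alpha_J\le2\delta$ and the Cauchy–Schwarz inequality. This gives $\alpha_J^2\le C\sum_I|I|m_I^2+CV_J$, which proves (2.6).

*Step 3. A global bound.* Let $v=\vartheta u$, where $\vartheta\le1$ is the largest number for which $\sup|v|\le\delta/r$. By convexity, the objective at $v$ is no larger than at $0$. The fidelity terms differ by

$$-\int v\,dB_n+r\sum_iv(t_i)\int_0^1D_i(sv(t_i))\,ds\ \ge\ -\int v\,dB_n+\sum_JQ_J(v/2).$$

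The penalties differ by at least $\Lambda(\kappa\sum_JV_J-CT)$. Hence (2.4) and (2.6) give

$$\sum_JM_J+\Lambda\sum_JV_J\le C\Lambda T+C\sum_JZ_J^4=O_p(\Lambda T).\tag{2.7}$$

This implies $r\sup|v|=o_p(1)$. In the undersmoothed case, $r\sup|v|=O_p(rT^{3/4})$. In the other two cases the function $\gamma(x)=rv((x-x_0)/h)$ satisfies

$$|\gamma^{(k)}|(0,1)=h\sum_JV_J=O_p(1),\qquad\int_0^1|\gamma|=rh\sum_J\alpha_J=O_p(r\Lambda^{1/2})=o_p(1),$$

and (2.2) applies with an arbitrarily small fixed $\ell$. Thus $\vartheta=1$ with probability tending to one, and (2.6) and (2.7) hold for $u$. From now on $\alpha_J$, $V_J$ and $M_J$ refer to $u$.

In the oversmoothed case we make two adjustments. First, we work on a *window*, the rescaled image of a fixed neighborhood of $x_0$ on which $g_0^{(k)}\ge c/2$. Second, we subtract $(\Lambda-1)a$ from $\Phi_n(a)$ and $\Lambda-1$ from $W$. Then (2.1) still holds for compactly supported $v$, and

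$$\partial\Phi_n(a)=\{1\}\ \ (a>0),\qquad\partial\Phi_n(0)=[1-2\Lambda,1],\qquad\partial\Phi_n(a)=\{1-2\Lambda\}\ \ (a<0).\tag{2.8}$$

In the other two cases the window is the whole domain.

There are constants $C_0,\kappa_0>0$ with the following property for $t$ in the window. If $w\in\partial\Phi_n(a)$ and either $|w|$ or $|a-c_n(t)|$ exceeds $C_0$, then $w$ and $a-c_n(t)$ have the same sign and both exceed $\kappa_0$ in modulus. In the oversmoothed case this is read from (2.8). In the other cases it holds because, uniformly in $n$, $\Phi_n$ is coercive and $\partial\Phi_n$ is bounded on a neighborhood of the range of $c_n$.

Define the measure

$$e=(1+|W|)\,\big(dt+|u^{(k)}|\big).$$

The preceding property, and the values of $W$ on the singular part, show that on the window

$$Wu^{(k)}\ge\kappa e-C\,dt .\tag{2.9}$$

The total mass of $e$ is $O_p(\Lambda T)$. In the two cases of Theorem 2.2 this follows from $|W|\le2\Lambda$ and (2.7). In the critical case, take $v=u$ in (2.1) and use (2.9), (2.4) and (2.7). In all cases, therefore,

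$$\sum_J\big(\alpha_J^2+e(J)\big)=O_p(\Lambda T)=o_p(T^{2k+1}).\tag{2.10}$$

*Step 4. From the window to a single cell.* We need two further inequalities. The first is a one-sided version of (2.2). For $S=[t-\ell,t+\ell]$, $j<k$, and *either* choice of sign,

$$\ell^j|u^{(j)}(t)|\le C\Big(\ell^{-1}\int_S|u|+\ell^{k-1}(u^{(k)})_\pm(S)\Big).\tag{2.11}$$

To prove it, take a smooth cutoff $\chi$ supported in $S$ and equal to one on the middle half of $S$. Then $|\int\chi u^{(k)}|\le C\ell^{-k}\int_S|u|$. The mass of $|u^{(k)}|$ on the middle half is therefore at most $2(u^{(k)})_\pm(S)+C\ell^{-k}\int_S|u|$, and (2.2) applies there.

The second inequality uses monotonicity. Let $e'$ be the density of $e$. For almost every $t$, with $\pm$ the sign of $W(t)$,

$$|W(t)|\,(u^{(k)})_\pm(S)\le e(S)+C|S|\,e'(t).\tag{2.12}$$

Suppose $W(t)>0$, and let $a$ be the density of $c_n\,dt+u^{(k)}$ at $t$, so that $W(t)\in\partial\Phi_n(a)$. The part of $S$ where $W\ge W(t)$ contributes at most $e(S)$. On the remainder, (1.2) gives $u^{(k)}\le(a-c_n(s))\,ds$, which contributes at most $C|S|e'(t)$ because $c_n$ is bounded. The case $W(t)<0$ is symmetric.

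Fix an integer $j_0$. For $R$ a power of three, let $K_R=[j_0-R,j_0+R)$ and

$$\mathcal E(R)=\sum_{J\subset K_R}\big(\alpha_J^2+e(J)\big),\qquad Z^*=\sum_J\frac{Z_J^4}{(1+\mathrm{dist}(J,j_0))^2}.$$

Each moment of $Z^*$ is bounded uniformly in $n$ and $j_0$.

Suppose that $K_{3R}$ lies in the window and consists of unit cells. Let $\zeta$ be the cutoff from the proof of Theorem 1.2, centered at $j_0$. Taking $v=\zeta u$ in (2.1) gives

$$\int\zeta Wu^{(k)}+r\sum_i(\zeta u)(t_i)D_i(u(t_i))=\int\zeta u\,dB_n-\sum_{j<k}\binom kj\int\zeta^{(k-j)}u^{(j)}W\,dt .$$

By (2.9) and (2.6), the left side is at least $\kappa\mathcal E(R)-CR$. By (2.4), the first term on the right is at most $\theta\mathcal E(3R)+C_\theta R^2Z^*$.

For the remaining terms, use (2.11) with $\ell=\theta R$, $\theta<1$, and the sign of $W(t)$. With (2.12), this gives, for almost every $t\in K_{2R}$,

$$R^{j-k}|u^{(j)}(t)W(t)|\le C\theta^{-k}R^{-k-1}|W(t)|\int_{K_{3R}}|u|\;+\;\frac CR\,e([t-\ell,t+\ell])\;+\;C\theta e'(t).$$

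The last two terms integrate to at most $C\theta\mathcal E(3R)$. For the first, use $\int_{K_{2R}}|W|\le\mathcal E(3R)$ and $\int_{K_{3R}}|u|\le(6R\,\mathcal E(3R))^{1/2}$. In terms of $y(R)=\mathcal E(R)/R^{2k+1}$, we have shown that

$$y(R)\le C_1\big(\theta+\theta^{-k}y(3R)^{1/2}\big)\,y(3R)+C_\theta Z^*R^{1-2k},\tag{2.13}$$

where $C_1\ge1$ does not depend on $\theta$.

Choose $\theta=1/(4C_1)$, and then $y_0$ so that $C_1\theta^{-k}y_0^{1/2}=1/4$. Let $R^*\ge1$ be the least power of three with $(R^*)^{2k-1}\ge2C_\theta Z^*/y_0$. For $R\ge R^*$, (2.13) shows that $y(3R)\le y_0$ implies $y(R)\le y_0$.

The largest admissible radius $R_n$ is of order $T$, so $y(R_n)\le y_0$ by (2.10). Descending to $\min(R^*,R_n)$, we conclude that, with probability tending to one,

$$\mathcal E(1)\le y_0(R^*)^{2k+1}\le C(Z^*)^2 .\tag{2.14}$$

*Step 5. Passage to the limit.* Now write $u_n$ and $W_n$. By (2.14) and (2.2), the functions $u_n,\dots,u_n^{(k-1)}$ and the mass of $|u_n^{(k)}|$ are bounded in probability on compact sets. Thus $u_n$ is tight in $C^{k-2}_{\rm loc}$.

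On each piece $I$, bracket $u_n$ between its infimum and supremum and apply (2.5). Since $b_I(s)\to b$ uniformly on compact sets, and incomplete pieces contribute $O_p(|I|)$,

$$r\sum_{s<t_i\le t}D_i(u_n(t_i))=b\int_s^tu_n+o_p(1)$$

locally uniformly. By (2.1), $(-1)^kW_n$ is therefore the $(k-1)$-fold integral of $B_n-b\int_0^{\cdot}u_n+o_p(1)$, plus a polynomial of degree less than $k$. The polynomial is tight because $\int_0^1|W_n|$ is. Hence $W_n$ is tight for locally uniform convergence.

Take a subsequence along which $B_n$, $u_n$, $W_n$, the number $\lambda_nh\in[0,\infty]$ and all the cell energies $\alpha_J^2+e(J)$ converge jointly in law. By Skorokhod's representation we may assume almost sure convergence. Call the first three limits $\sigma B$, $U$ and $W$.

The measures $u_n^{(k)}$ converge vaguely to $U^{(k)}$, and the first equation of (1.4) holds. The limiting penalty is $\lambda\Phi$, $|\cdot|$ or $\Phi_+$ in the three cases. Each point $(a,w)$ of its subdifferential is a limit of points $(a,w_n)$ with $w_n\in\partial\Phi_n(a)$, so (1.2) passes to the limit. Finally, (2.14) and Fatou's lemma give

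$$\sup_J E\Big(\sup_J|U|+\int_J|W|\Big)^q<\infty\qquad\text{for every }q.\tag{2.15}$$

Thus $(U,W)$ is almost surely a tempered solution, with $c$ replaced by zero in the undersmoothed case.

We now use the argument of Yamada and Watanabe (1971). Couple any two subsequential limits so that they share $B$ and are conditionally independent given $B$. By Theorem 1.2 their processes $U$ coincide. Hence $U$ is a measurable function of $B$, the same for every subsequence, and the whole sequence $u_n$ converges in law.

A translate of a tempered solution is a tempered solution for the translated noise, so $U$ is stationary. Distinct points $x_0$ give independent Brownian motions, and therefore independent limits.

It remains to treat the derivative of order $k-1$. Choose $(a,w)$ in the limiting subdifferential with $w\ne W(0)$. Near zero, $W_n-w_n$ eventually has a constant strict sign. By (1.2), $u_n^{(k-1)}(t)+\int_0^t(c_n-a)$ is then monotone there, and so converges at continuity points of its limit. By stationarity, zero is almost surely such a point. This proves Theorem 2.1.

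For Theorem 2.2, write $U(t)=A\tilde U(t/\ell)$ and use Brownian scaling. The choice $bA=\ell^{-k}=\sigma\ell^{-1/2}$ reduces $(|\cdot|,0,b,\sigma)$ to $(|\cdot|,0,1,1)$. The choice $A=c\ell^k$, $bA=\sigma\ell^{-1/2}$, with $W-1$ multiplied by a positive constant, reduces $(\Phi_+,c,b,\sigma)$ to $(\Phi_+,1,1,1)$. Solving for $A$ gives the stated constants. □

**Theorem 2.3.** Theorems 2.1 and 2.2 also hold for the loss $u^2/2$, with $b=f(x_0)$ and $\sigma^2=f(x_0)E(\varepsilon^2\mid X=x_0)$, if the conditions on $(X,\varepsilon)$ are replaced by the following: $E(\varepsilon\mid X)=0$; the functions $f(x)$ and $E(\varepsilon^2\mid X=x)$ are continuous and positive on $[0,1]$; and each conditional absolute moment of $\varepsilon$ is bounded in $x$.

**Proof.** Theorem 1.1 holds for any finite convex loss. Take $\psi_i=\varepsilon_i$, so that $D_i(s)=rs$, and take any $\delta>0$. The loss and the error law entered the preceding proof only through the convergence of $B_n$, the moments of $Z_J$, and (2.5). The first now follows from the Lindeberg invariance principle, and the second from Doob's and Rosenthal's inequalities. The third follows from Bernstein's inequality for the number of design points in $I$, with $b_I$ the corresponding average of $f$. □

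## 3. INTERVALS

We have no closed form for the law of $U(0)$, but the properties needed for inference follow from (1.4). In this section $\|\cdot\|_q$ is the $L_q$ norm of a random variable.

**Theorem 3.1.** For all parameters $(\Phi,c,b,\sigma)$ as in Section 1.2:

(i) $U(0)$ has moments of all orders, and $EU(0)=0$.

(ii) The law of $U(0)$ has no atoms, and it is symmetric if $k$ is odd.

(iii) For $q\ge1$, we have $\|U(0)\|_q\ge\kappa q^{k/(2k-1)}$ if $\Phi=\lambda|\cdot|$, and $\|U(0)\|_q\le Cq^{k/(2k+1)}$ for the $L_\infty$ penalty. Neither limit is Gaussian.

**Proof.** (i) The moments are finite by (2.15). Let $\chi$ be a smooth, compactly supported probability density, and let $\chi_\ell(t)=\chi(t/\ell)/\ell$. By (1.4),

$$b\int\chi_\ell U=\sigma\int\chi_\ell\,dB-\int W\chi_\ell^{(k)} .\tag{3.1}$$

Taking expectations, stationarity and (2.15) give $|EU(0)|\le C\ell^{-k}$ for all $\ell\ge1$.

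(ii) For odd $k$, the pair $(-U(-t),W(-t))$ is a tempered solution for $B(-t)$. This proves symmetry.

We next show that almost surely every level set of $W$ has measure zero. A derivative vanishes almost everywhere on a level set, so otherwise $W^{(k-1)}$ would vanish on a set of positive measure. At a density point $t$ of that set, (1.4) gives $|B(t+s)-B(t)|\le K|s|$, for some integer $K$ and all $s$ in a set of density one at zero. For fixed $t$ and $K$ this has probability zero, since the expected fraction of such $s$ in $(0,\epsilon)$ tends to zero. Fubini's theorem proves the claim.

Suppose now that $P(U(0)=z)>0$. By stationarity, $S=\{t:U(t)=z\}$ has positive measure with positive probability. The density of $U^{(k)}$ vanishes almost everywhere on $S$, so $W\in\partial\Phi(c)$ there. By the claim, $W$ is interior to the interval $\partial\Phi(c)$ at almost every point of $S$.

Near such a point, (1.2) applied at the two endpoints of $\partial\Phi(c)$ gives $U^{(k)}=0$. Choosing a density point of $S$, we find that $U=z$ on an interval. Hence $P(\int_IU=z|I|)>0$ for some fixed interval $I$ with rational endpoints.

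Write $B(t)=B^\circ(t)+N\int_0^t1_I$, with $N$ normal and independent of $B^\circ$. Suppose that, for one $B^\circ$, two values of $N$ gave tempered solutions with the same $\int_IU$. By Theorem 1.2 they would have the same $U$. Then $(W_1-W_2)^{(k)}$ would be a nonzero multiple of $1_I$, so $|W_1-W_2|$ would grow at least linearly on a half-line. This contradicts temperedness. Thus $\int_IU$ has no atoms, and neither has $U(0)$.

(iii) For $\Phi=\lambda|\cdot|$ we have $|W|\le\lambda$. By (3.1), stationarity and Minkowski's inequality,

$$b\|U(0)\|_q\ge\kappa(q/\ell)^{1/2}-C\ell^{-k}.$$

Take $\ell$ to be a large constant multiple of $q^{-1/(2k-1)}$.

For the $L_\infty$ penalty we have $|U^{(k)}|\le2\Delta$. The set $\mathcal A$ of paths having a tempered solution with $\int_0^\ell U^2\le2\ell\,EU(0)^2$ has probability at least $1/2$. By the Gaussian isoperimetric inequality (Borell, 1975), outside an event of probability $e^{-s^2/2}$ the path $B$ differs from a member of $\mathcal A$ by a function whose derivative has $L_2$ norm at most $s$. Theorem 1.2 and (2.2) then give

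$$|U(0)|\le C(1+s\ell^{-1/2}+\ell^k).$$

Take $\ell=s^{2/(2k+1)}$ and integrate the tail bound.

A nondegenerate Gaussian variable has $L_q$ norm of order $q^{1/2}$, which is incompatible with either bound. □

Part (i) shows that the limit is centered at the true quantile even when $\lambda_n$ has the rate-optimal order. Part (iii) shows that no normal approximation with a nonrandom scale is asymptotically exact at all levels for either penalty. The following intervals need no estimate of the bias or of the conditional density.

**Corollary 3.2.** Assume the conditions of Section 2, and let the choice of minimizer not depend on the order of the observations.

(i) Use $\lambda_m=\lambda m^{1/(2k+1)}$ for samples of size $m$. Let $m\to\infty$ with $m/n\to0$. Let $q_\alpha$ be the $\alpha$ quantile of $m^{k/(2k+1)}(\hat g_S(x_0)-\hat g(x_0))$ over the subsamples $S$ of size $m$. Then

$$\Big[\hat g(x_0)-n^{-k/(2k+1)}q_{1-\alpha/2},\ \ \hat g(x_0)-n^{-k/(2k+1)}q_{\alpha/2}\Big]$$

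covers $g_0(x_0)$ with probability tending to $1-\alpha$, and has length $O_p(n^{-k/(2k+1)})$.

(ii) Let $k$ be odd. Split the sample into a fixed number $G$ of groups of equal size, and fit each group with the tuning in (i). The interval between the smallest and largest fitted values at $x_0$ covers $g_0(x_0)$ with probability tending to $1-2^{1-G}$. For the $L_1$ penalty with $c\ne0$, this holds for every nonrandom tuning sequence with $1\le\lambda_n=o(n)$.

**Proof.** Politis and Romano (1994, Theorem 2.1) show that subsampling consistently estimates the limit law of $a_n(\hat\theta_n-\theta)$, and gives asymptotically exact intervals, if that law is continuous, $m\to\infty$, $m/n\to0$ and $a_m/a_n\to0$. Theorems 2.1 and 3.1 supply the continuous limit, which proves (i).

In (ii) the $G$ errors are independent. By Theorem 3.1, each is positive with probability tending to $1/2$ and negative with probability tending to $1/2$. This is the hull argument of Kuchibhotla, Balakrishnan and Wasserman (2024). For the last assertion, every subsequence has a further subsequence covered by Theorem 2.1 or Theorem 2.2. □

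## REFERENCES

arXiv:2612.47023. Limit distribution theory for univariate total variation denoising, preprint.

arXiv:2612.50448. A universal logistic limit and confidence intervals from total variation denoising, preprint.

Balabdaoui, F. and Wellner, J.A. (2007). Estimation of a $k$-monotone density: limit distribution theory and the spline connection, *Annals of Statistics*, 35, 2536-2564.

Borell, C. (1975). The Brunn-Minkowski inequality in Gauss space, *Inventiones Mathematicae*, 30, 207-216.

Chatterjee, S. (2026). Minmax trend filtering: generalizations of total variation denoising via a local minmax/maxmin formula, *Annals of Statistics*, to appear, arXiv:2410.03041.

Ghoshal, D. and Chatterjee, S. (2026). An exact pointwise characterization for total variation denoising in quantile regression, arXiv:2605.01237.

Giaquinta, M. (1983). *Multiple Integrals in the Calculus of Variations and Nonlinear Elliptic Systems*, Princeton University Press.

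Groeneboom, P., Jongbloed, G. and Wellner, J.A. (2001a). A canonical process for estimation of convex functions: the "invelope" of integrated Brownian motion $+t^4$, *Annals of Statistics*, 29, 1620-1652.

Groeneboom, P., Jongbloed, G. and Wellner, J.A. (2001b). Estimation of a convex function: characterizations and asymptotic theory, *Annals of Statistics*, 29, 1653-1698.

Koenker, R. (2011). Additive models for quantile regression: model selection and confidence bandaids, *Brazilian Journal of Probability and Statistics*, 25, 239-262.

Koenker, R. and Ng, P. (1992). Quantile smoothing splines, Faculty Working Paper 92-0170, University of Illinois at Urbana-Champaign.

Koenker, R., Ng, P. and Portnoy, S. (1994). Quantile smoothing splines, *Biometrika*, 81, 673-680.

Kuchibhotla, A.K., Balakrishnan, S. and Wasserman, L. (2024). The HulC: confidence regions from convex hulls, *Journal of the Royal Statistical Society, Ser. B*, 86, 586-622.

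Madrid Padilla, O.H. and Chatterjee, S. (2022). Risk bounds for quantile trend filtering, *Biometrika*, 109, 751-768.

Mammen, E. and van de Geer, S. (1997). Locally adaptive regression splines, *Annals of Statistics*, 25, 387-413.

Minty, G.J. (1962). Monotone (nonlinear) operators in Hilbert space, *Duke Mathematical Journal*, 29, 341-346.

Politis, D.N. and Romano, J.P. (1994). Large sample confidence regions based on subsamples under minimal assumptions, *Annals of Statistics*, 22, 2031-2050.

Portnoy, S. (1997). Local asymptotics for quantile smoothing splines, *Annals of Statistics*, 25, 414-434.

Rockafellar, R.T. (1970). *Convex Analysis*, Princeton University Press.

Schmidt-Hieber, J. and Zamolodtchikov, P. (2024). Local convergence rates of the nonparametric least squares estimator with applications to transfer learning, *Bernoulli*, 30, 1845-1877.

Tibshirani, R.J. (2014). Adaptive piecewise polynomial estimation via trend filtering, *Annals of Statistics*, 42, 285-323.

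Yamada, T. and Watanabe, S. (1971). On the uniqueness of solutions of stochastic differential equations, *Journal of Mathematics of Kyoto University*, 11, 155-167.

Yoshida, T. (2013). Asymptotics for penalized spline estimators in quantile regression, arXiv:1209.1156.
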